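# The Price of Independent Blocks: Robust Variance Minimization on Arbitrary Similarity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent block randomization (IBR) is known to be approximately minimax when each cluster's outcomes lie in a given range. We ask how much it can lose when the designer knows which clusters are similar, or when it is compared with another experiment outcome by outcome. If the blocks are drawn at random, then in both settings the loss is bounded in terms of the treatment probability $q$ alone. For $q=1/k$ and any similarity network, the worst-case variance is within a factor $O(\log^2 k)$ of the optimum over all experiments. Moreover, every negatively correlated experiment of fixed size is matched within a factor $O(\log k)$ at all potential outcomes simultaneously. This order is tight, and for $q=1/2$ there is no loss. For a reduced fraction $q=a/k\le 1/2$ with $a\ge2$, both losses are of order $ak$, up to logarithmic factors. The main tool is an $O(\log k)$ bound on the integrality gap of the cut relaxation for flows modulo $k$.

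## 1 Introduction

Correlating treatment assignments across clusters can substantially reduce the variance of an experiment. The best joint distribution, however, is hard to describe, so practitioners usually form blocks of similar clusters and randomize each block independently. How much of the benefit of correlation does this restriction give up?

Candogan et al. (2024) answer this question when each cluster's potential outcomes lie between zero and a known bound. They prove that IBR is then within a constant factor of the minimax experiment, and that it is asymptotically optimal if no cluster dominates. In their model a cluster is described by one number, and blocks are formed by sorting. Designers often know more, through covariates, geography or a network, and such information need not give any order in which to sort.

We study IBR with a randomly drawn partition against two benchmarks. The first is the minimax variance over *all* experiments, given arbitrary similarity information. The second is the variance of any negatively correlated experiment of fixed size, *at every outcome vector at once*. The table gives the worst-case loss factors. None depends on the number of clusters or on the network.

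| Treatment probability | All experiments, minimax | Negatively correlated experiments, every outcome |
|---|---|---|
| $1/2$ | $O(1)$ | exactly $1$ |
| $1/k$ | $\Omega(\log k)$, $O(\log^2k)$ | $\Theta(\log k)$ |
| $a/k$ with $a\ge2$ | $\Omega(ak)$, $O(ak\log^2k)$ | $\Omega(ak)$, $O(ak\log^2k)$ |

The upper bounds start from one observation. The number of treated clusters in a set $S$ is an integer, so it must fluctuate unless $q|S|$ is an integer. This gives a cut inequality for every $S$, and we round these inequalities to a partition into blocks.

Section 2 formulates the problem and Section 3 states the results. Sections EC1 and EC2 contain the discussion of earlier work and the proofs.

## 2 Problem Formulation

Cluster $i\in[n]$ has potential outcomes $y_{i1}$ and $y_{i0}$. An *experiment* is a distribution $P$ of assignments $Z\in\{0,1\}^n$ with $\mathbb P[Z_i=1]=q$ for all $i$. We write $q=a/k$ in lowest terms and assume $q\le1/2$, exchanging the two arms if necessary. The Horvitz–Thompson estimator of the total effect is unbiased, and its variance is
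$$y^{\mathrm T}C(P)y,\qquad\text{where } y_i=\frac{y_{i1}}q+\frac{y_{i0}}{1-q}\ \text{ and }\ C(P)=\mathrm{Cov}(Z).$$

An *IBR experiment* partitions $[n]$ into blocks and randomizes them independently. In block $B$ it treats a uniformly random subset of size $\lfloor q|B|\rfloor$ or $\lceil q|B|\rceil$, with mean size $q|B|$. A *randomized IBR experiment* first draws the partition at random. Its covariance matrix is the average of those of the partitions.

**Similarity information.** A network with weights $c_{ij}\ge0$ has the Laplacian $L$ defined by $y^{\mathrm T}Ly=\sum_{i<j}c_{ij}(y_i-y_j)^2$. Given Laplacians $L_1,\dots,L_J$, let
$$V(P)=\sup\big\{\mathbb E[y^{\mathrm T}C(P)y]:\ \mathbb E[y^{\mathrm T}L_jy]\le1\text{ for all }j\in[J]\big\},$$
where the supremum is over distributions of $y$ with finite second moments. For $J=1$, this is the worst-case variance over outcomes that vary smoothly on the network. Single-edge networks give arbitrary bounds $\mathbb E[(y_i-y_j)^2]\le\Delta_{ij}$, which may depend on cluster sizes and covariates. Let $V^{\rm OPT}$ and $V^{\rm IBR}$ be the infima of $V(P)$ over all experiments and over randomized IBR experiments, respectively.

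Define $\rho(q)$ as the least number with the following property: for every $n$, every experiment $P$ and every Laplacian $L\succeq C(P)$, some randomized IBR experiment $P'$ has $C(P')\preceq\rho(q)L$.

**Proposition 2.1.** *Every instance satisfies $V^{\rm IBR}\le\rho(q)V^{\rm OPT}$. No smaller factor is valid, even for $J=1$.*

**Negatively correlated experiments.** Call $P$ an *NC experiment* if $\sum_iZ_i$ is constant and $\mathrm{Cov}(Z_i,Z_j)\le0$ for $i\ne j$. The second condition holds exactly when $P$ is never worse than independent assignment on nonnegative outcomes.

An experiment is NC if and only if $C(P)$ is itself a Laplacian. Define $\rho^{\rm NC}(q)\le\rho(q)$ by restricting the definition of $\rho(q)$ to $L=C(P)$. Thus, for each NC experiment, a single randomized IBR experiment has at most $\rho^{\rm NC}(q)$ times its variance at every $y$. This guarantee carries over to every uncertainty set and every prior.

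**Notation.** We write $|t|_k$ for the distance from $t$ to $k\mathbb Z$, and $\lesssim$ for inequality up to an absolute constant. For weights $c$ on pairs, $c(A,B)$ is the total weight between disjoint sets $A$ and $B$, and $c(\delta A)=c(A,A^c)$. For a vector $\mu$, we let $\mu(A)=\sum_{v\in A}\mu_v$.

## 3 Performance Analysis of Randomized IBR Experiments

### 3.1 Equal Treatment and Control Probabilities

**Theorem 3.1.** *Let $q=1/2$. The following are equivalent for a matrix $C$.*

1. *It is the covariance matrix of an experiment, with nonpositive off-diagonal entries and nonnegative row sums.*
2. *It is the covariance matrix of a randomized IBR experiment.*
3. *It is the covariance matrix of a randomized IBR experiment whose blocks have size at most two.*

*In particular, $\rho^{\rm NC}(1/2)=1$.*

Hence, under any prior, a minimum-cost perfect matching with costs $\mathbb E[(y_i-y_j)^2]$ is optimal among all NC experiments.

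### 3.2 General Treatment Probabilities

Our main result concerns experiments that treat one cluster in $k$.

**Theorem 3.2.** *For every $k\ge2$,*
$$\ln k\lesssim\rho^{\rm NC}(1/k)\lesssim\ln k\qquad\text{and}\qquad\rho(1/k)\lesssim\ln^2k .$$

For all other fractions the loss is still independent of $n$, but it is polynomial in $k$.

**Theorem 3.3.** *If $a\ge2$, then $ak/48\le\rho^{\rm NC}(a/k)\le\rho(a/k)\lesssim ak\ln^2k$.*

The upper bounds in both theorems are attained with blocks of exactly $k$ clusters.

### 3.3 Flows Modulo $k$

The upper bounds rest on the next theorem. For an edge $e$ of a rooted forest, let $T_e$ be the set of vertices below $e$.

**Theorem 3.4.** *Consider a complete graph on a finite set $\mathcal V$, with lengths $\ell_e>0$, capacities $c_e\ge0$ and demands $\mu\in\mathbb Z^{\mathcal V}$. Suppose that $|\mu(T)|_k\le c(\delta T)$ for all $T\subseteq\mathcal V$. Then there is a spanning forest $F$, each of whose trees has total demand divisible by $k$, such that*
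$$\sum_{e\in F}|\mu(T_e)|_k\,\ell_e\ \lesssim\ \ln k\sum_ec_e\ell_e .$$

The theorem of Goemans and Williamson (1995) gives the factor $k$ in place of $\ln k$. The tree embeddings of Fakcharoenphol et al. (2004) give $O(\ln|\mathcal V|)$, which grows with the instance. The order $\ln k$ is best possible, since any improvement would contradict the lower bound in Theorem 3.2.

## 4 Conclusion

For a fixed treatment probability, independent blocks capture the value of any similarity network, and of any negative correlation at fixed size, up to a constant. The constant grows slowly along unit fractions and quickly otherwise.

Three limitations remain. We have not closed the gap between $\ln k$ and $\ln^2k$ for $\rho(1/k)$, or the logarithmic gap in Theorem 3.3. The absolute constants in our upper bounds are large. Finally, the distributions over partitions in Theorems 3.2 and 3.3 come from the minimax theorem, and we make no claim about running time.

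## EC1 More on Related Literature

**Optimality of Blocking.** The closest results are those of Candogan et al. (2024) and Bai (2022). The range model of the former differs from ours, and our theorems do not imply its sharp asymptotics. Bai shows that every stratified design with $q=1/2$ is a mixture of matched-pair designs, and deduces that pairing is optimal among stratified designs. At the level of covariances, Theorem 3.1 extends this to all NC experiments. Karmakar (2022) approximates the best partition into equal blocks, so his benchmark is itself a blocking.

**Negatively Correlated Sampling.** The NC condition is the classical condition of Yates and Grundy (1953) for nonnegative variance estimation. It holds for pivotal sampling (Deville and Tillé 1998, Srinivasan 2001) and for determinantal designs of fixed size (Loonis and Mary 2019). Loonis and Mary show that a determinantal design with zero variance must be stratified. Our bounds on $\rho^{\rm NC}$ are quantitative statements of this kind for the whole NC class.

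**Covariate Balancing.** Kallus (2018) and Harshaw et al. (2024) design experiments for kernel and linear outcome models, where positive correlations can be very useful. Such experiments are included in $V^{\rm OPT}$. Our results limit their advantage when the available information consists of similarity constraints.

**Techniques.** We borrow filtering from Lin and Vitter (1992), region growing from Leighton and Rao (1999), contraction along small cuts from Gomory and Hu (1961), and the spreading of random walks from Lovász and Simonovits (1990). The use of codes on the hypercube in our lower bound is in the spirit of Khot and Naor (2006).

## EC2 Proofs

### EC2.1 Proof of Proposition 2.1

We have $V(P)=\sup\{\langle C(P),X\rangle:X\succeq0,\ \langle L_j,X\rangle\le1\ \forall j\}$, and this program is strictly feasible. If $V(P)<\infty$, semidefinite duality gives $\lambda\ge0$ with $\sum_j\lambda_j=V(P)$ and $C(P)\preceq\sum_j\lambda_jL_j$. The last matrix is a Laplacian, so some randomized IBR experiment has $V(P')\le\rho(q)V(P)$. For $J=1$, the value $V(P)$ is the least $\lambda$ with $C(P)\preceq\lambda L_1$, which gives the second claim. $\square$

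### EC2.2 Proof of Theorem 3.1

Edmonds (1965) proves that a vector $x\ge0$ indexed by pairs is a convex combination of matchings if and only if $\sum_{j\ne i}x_{ij}\le1$ for all $i$ and $\sum_{\{i,j\}\subseteq S}x_{ij}\le(|S|-1)/2$ for all sets $S$ of odd size.

Assume statement 1 and put $x_{ij}=-4C_{ij}\ge0$. The row sums give the first family of inequalities. If $|S|$ is odd, then $\sum_{i\in S}(2Z_i-1)$ is odd, so
$$1\le\mathbb E\Big[\Big(\sum_{i\in S}(2Z_i-1)\Big)^2\Big]=|S|-2\sum_{\{i,j\}\subseteq S}x_{ij}.$$
Hence some random matching contains each pair $\{i,j\}$ with probability $x_{ij}$. Taking its edges and its unmatched vertices as blocks gives covariance $C$, which proves statement 3.

Statement 3 implies statement 2. Statement 2 implies statement 1 because the correlation within a block of size $s$ is $-1/(s-1)$ for even $s$ and $-1/s$ for odd $s$. Finally, $\rho^{\rm NC}(q)\ge1$ for every $q$, since all covariance matrices have the same diagonal. $\square$

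### EC2.3 Preliminaries for Theorems 3.2 and 3.3

**Cut inequalities.** Let $\psi(t)=\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. This function is 1-Lipschitz, vanishes on $\mathbb Z$, and is at least half the distance to $\mathbb Z$. Also $\psi(t)+t^2$ is convex, because it interpolates the squares of the integers linearly. By Jensen's inequality, any bounded random variable $X$ satisfies
$$\psi(\mathbb EX)\le\mathbb E\psi(X)+\mathrm{Var}(X).\tag{EC-1}$$
Suppose that $L\succeq C(P)$ has weights $c$. Taking $X=\sum_{i\in S}Z_i$ gives
$$\big|a|S|\big|_k\le2k\,c(\delta S)\quad\text{for all }S\subseteq[n].\tag{EC-2}$$
In particular, $k$ divides $n$.

**Blocks of size $k$.** If a randomized IBR experiment has covariance dominated by a Laplacian, its number of treated clusters is constant. All its block sizes are then multiples of $k$. Splitting each block uniformly at random into blocks of size $k$ does not change the experiment. We may therefore consider only partitions $\Pi$ into blocks of size $k$.

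For points $x_1,\dots,x_n$ in Euclidean space with Gram matrix $X$, let $D_{ij}=\|x_i-x_j\|^2$. The covariance matrix $C_\Pi$ of the partition satisfies
$$\langle C_\Pi,X\rangle=\frac{k-a}{k-1}\,q\cdot\mathrm{cost}(\Pi),\qquad\mathrm{cost}(\Pi)=\sum_{B\in\Pi}\sum_{i\in B}\|x_i-\bar x_B\|^2,\tag{EC-3}$$
where $\bar x_B$ is the block mean. If the points can be moved so that every location receives a multiple of $k$ of them, then some $\Pi$ has cost at most the total squared displacement.

**Lemma EC2.1.** *Let $L$ be a Laplacian with weights $c$. Suppose that for all distinct points $x_1,\dots,x_n$, some $\Pi$ has $q\cdot\mathrm{cost}(\Pi)\le\lambda\sum_{i<j}c_{ij}D_{ij}$. Then some randomized IBR experiment has covariance at most $\lambda L$.*

*Proof.* By (EC-3) and continuity, $\min_\Pi\langle C_\Pi-\lambda L,X\rangle\le0$ for every $X\succeq0$ of trace one. The minimax theorem gives one distribution of $\Pi$ for which this inequality holds in expectation for all such $X$. $\square$

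### EC2.4 Proof of Theorem 3.2: Upper Bounds

We first turn a forest into blocks. Since distances are squared, no cluster should cross many edges.

**Lemma EC2.2.** *Suppose that each vertex $v$ of a forest is a point that owns $\mu_v\ge k/2$ clusters, and that each tree owns a multiple of $k$. Then the clusters can be moved so that every vertex holds a multiple of $k$, with total squared displacement at most $9\sum_e|\mu(T_e)|_kD_e$.*

*Proof.* Let $s_v\in\{0,\dots,k-1\}$ be the residue of the number of clusters in the subtree of $v$. We process vertices from the leaves up and maintain the following invariant. After $v$ is processed, all clusters of its subtree are settled in groups of $k$, except for a *packet* of $s_v$ clusters at $v$. Of these, $\min\{s_v,\mu_v\}$ are owned by $v$ and the rest by children of $v$.

To process $v$, pool its own clusters with the packets of all children $u$ with $s_u\le k/2$. Those packets are owned entirely by those children. Let $N\ge k/2$ be the size of the pool. List the other children $u_1,\dots,u_p$ in order of their squared distances $D_1\le\dots\le D_p$ from $v$, and let $f_j=k-s_{u_j}<k/2$.

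Let $t\ge0$ be the least integer with $N+tk\ge\sum_jf_j$, and add the packets of $u_1,\dots,u_t$ to the pool. Its size now exceeds $\sum_{j>t}f_j$ by a nonnegative number congruent to $s_v$. Set aside the packet of $v$ as the invariant requires. This is possible for $t=0$, and for $t\ge1$ it is possible because $v$ and $u_1$ together own at least $k$ pooled clusters. Then send $f_j$ clusters to each $u_j$ with $j>t$, which completes and settles its packet. Settle the remaining clusters at $v$.

Each cluster moves up at most two edges and down at most one. The edge $e$ to a child carries $|\mu(T_e)|_k$ clusters, except that the edges to $u_1,\dots,u_t$ carry up to $k$. If $t\ge1$, minimality gives $\sum_jf_j>N+(t-1)k\ge tk/2$. Since $f_j\le k/2$ and the $D_j$ are sorted, it follows that $k\sum_{j\le t}D_j\le2\sum_jf_jD_j$. The sum of $D_e$ over all edge crossings is therefore at most $3\sum_e|\mu(T_e)|_kD_e$, and Cauchy–Schwarz contributes another factor of three. $\square$

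**Lemma EC2.3.** *Let $q=1/k$. Let $M$ be a symmetric doubly stochastic matrix with entries at most $3/(2k)$, such that $\big||S|\big|_k\le36M(\delta S)$ for all $S\subseteq[n]$. Then some randomized IBR experiment has covariance at most $O(\ln k)\cdot(I-M)/k$.*

*Proof.* Fix distinct points and let $E=\sum_{i<j}M_{ij}D_{ij}$. By Lemma EC2.1, it suffices to find $\Pi$ with $\mathrm{cost}(\Pi)\lesssim E\ln k$.

Let $r_i$ be the least radius of a closed ball around $x_i$ that contains at least $k/2$ points. The points strictly closer than $r_i$ carry at most $3/4$ of row $i$ of $M$. Hence $r_i^2\le4\sum_jM_{ij}D_{ij}$, and $\sum_ir_i^2\le8E$.

Scan the points in nondecreasing order of $r_i$, and select $i$ if it is farther than $2r_i$ from all points selected earlier. Assign each $i$ to its nearest selected point $p(i)$. Then
$$\sum_i\|x_i-x_{p(i)}\|^2\le32E\qquad\text{and}\qquad\sum_{i<j}M_{ij}D_{p(i)p(j)}\le3(E+32E).$$
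Two selected points $u,v$ are more than $2\max\{r_u,r_v\}$ apart. So $v$ receives its whole ball of radius $r_v$, and it owns $\mu_v\ge k/2$ clusters.

Apply Theorem 3.4 to the selected points, with demands $\mu_v$, lengths $D_{uv}$ and capacities $36M(p^{-1}(u),p^{-1}(v))$. Then apply Lemma EC2.2 to the resulting forest. The total squared displacement is $O(E\ln k)$. $\square$

**The bound on $\rho^{\rm NC}(1/k)$.** For an NC experiment, let $M=I-kC(P)$. This matrix is symmetric and doubly stochastic. Its entries are at most $1/k$, because $\mathrm{Cov}(Z_i,Z_j)\ge-1/k^2$ and $M_{ii}=1/k$. The cut condition follows from (EC-2), so Lemma EC2.3 applies.

**The bound on $\rho(1/k)$.** Let $L\succeq C(P)$ be a Laplacian and let $R=(I+kL)^{-1}$. This matrix is symmetric, doubly stochastic and positive definite. Moreover,
$$I-R\preceq kL\qquad\text{and}\qquad g^{\mathrm T}(I-R)g=\min_h\big\{kh^{\mathrm T}Lh+\|g-h\|^2\big\}.$$

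We first verify the cut condition for $R$. Take $g=\mathbf 1_S$, so that the minimum equals $R(\delta S)$, and let $h$ attain it. Put $h'_i=\min\{1,(3h_i-1)_+\}$. Then $h'^{\mathrm T}Lh'\le9h^{\mathrm T}Lh$. Also $h'_i=g_i$ unless $|h_i-g_i|>1/3$, so $\|h'-g\|_1\le9\|h-g\|^2$. For $X=h'^{\mathrm T}Z$ and the integer $N=g^{\mathrm T}Z$, we obtain
$$\mathrm{Var}(X)+\mathbb E|X-N|\le9R(\delta S)/k.$$
By (EC-1) and the Lipschitz property, $\psi(\mathbb EN)\le\mathrm{Var}(X)+2\mathbb E|X-N|$. Therefore $\big||S|\big|_k\le36R(\delta S)$.

We next show that a small power of $R$ has small entries. If $|S|\le3k/4$, the cut condition gives $R(\delta S)\ge|S|/108$. For $g\ge0$ with at most $3k/4$ nonzero entries, we integrate over the level sets of $g^2$ and use Cauchy–Schwarz:
$$\frac{\|g\|^2}{108}\le\sum_{i<j}R_{ij}|g_i^2-g_j^2|\le\big(2\|g\|^2\,g^{\mathrm T}(I-R)g\big)^{1/2}.$$
Thus $\|Rg\|^2\le g^{\mathrm T}Rg\le(1-\gamma)\|g\|^2$ for an absolute constant $\gamma>0$.

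Let $g_t=\big(R^te_i-\frac4{3k}\mathbf 1\big)_+$. This vector has at most $3k/4$ nonzero entries, and $g_{t+1}\le Rg_t$ entrywise. So $\|g_t\|\le1/(6k)$ for some $t=O(\ln k)$, and $M=R^t$ has entries at most $3/(2k)$. Finally,
$$I-R\preceq I-M\preceq t(I-R)\preceq tkL.$$
The first inequality transfers the cut condition to $M$. Lemma EC2.3 then gives covariance at most $O(t\ln k)L$. $\square$

### EC2.5 Proof of Theorem 3.2: Lower Bound

Since $\rho^{\rm NC}\ge1$, we may assume that $k$ is large. Let $l=\lceil2\log_2k\rceil$ and $d=8l$. At each vertex $v\in\mathbb F_2^d$, place a group of $k+\mu_v$ clusters. Here $\mu_v\in\{1,2\}$, with fewer than $k$ twos, chosen so that $k$ divides $\sum_v\mu_v$. In group $v$ we treat a uniformly random subset of size
$$N_v=1+\xi_v+\eta_v+\zeta_v,$$
where $\xi,\eta,\zeta$ are the independent vectors defined next.

**The experiment.** Let $\chi_\alpha(v)=(-1)^{\alpha\cdot v}$, and let $|\alpha|$ denote Hamming weight. Draw a uniform $l\times d$ binary matrix $H$, conditioned on $|H^{\mathrm T}\beta|>d/4$ for all $\beta\ne0$. By Hoeffding's inequality, this event has probability at least $1-2^le^{-d/8}\ge1/2$. Independently draw a uniform subset $B\subseteq\mathbb F_2^l$ of size $\lfloor2^l/k\rfloor$, and put $p=|B|/2^l$. For $\xi_v=\mathbb 1[Hv\in B]$,
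$$\mathbb E[\xi_v\mid H]=p,\qquad\mathrm{Cov}(\xi\mid H)=\frac{p(1-p)}{2^l-1}\sum_{\beta\ne0}\chi_{H^{\mathrm T}\beta}\,\chi_{H^{\mathrm T}\beta}^{\mathrm T}.$$
So $\mathrm{Cov}(\xi)=\sum_\alpha w_\alpha\chi_\alpha\chi_\alpha^{\mathrm T}$, where $0\le w_\alpha\le2^{1-d}/k$, and $w_\alpha=0$ for $|\alpha|\le d/4$.

The Laplacian of the hypercube is $L_0=\sum_\alpha2^{1-d}|\alpha|\chi_\alpha\chi_\alpha^{\mathrm T}$. With $\kappa=4/(kd)$, the numbers $w'_\alpha=\kappa2^{1-d}|\alpha|-w_\alpha$ are nonnegative and sum to at most $4/k$. Let $\eta$ equal each of $\pm\chi_\alpha$ with probability $w'_\alpha/2$, and zero otherwise. Then $\mathrm{Cov}(\xi+\eta)=\kappa L_0$.

Any probabilities with an integer sum are the means of a binary vector with constant sum and nonpositive covariances (Srinivasan 2001). Let $\zeta$ be such a vector with means $\mu_v/k-p$. Its sum is an integer, and it is at most $1+2^d/k^2$.

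Now $0\le N_v\le4$, $\mathbb EN_v=(k+\mu_v)/k$, and $\mathrm{Cov}(N)$ is a Laplacian. So the total is constant, and covariances across groups are nonpositive. Covariances within a group are nonpositive because $\mathrm{Var}(N_v)\le6/k\le(k+\mu_v)q(1-q)$. The experiment is therefore NC.

Give each cluster in group $v$ the point $x_i=v\in\{0,1\}^d$. Summing the variances over the $d$ coordinates gives
$$\langle C(P),X\rangle\le\kappa d2^{d-1}+d(1+2^d/k^2)\le3\cdot2^d/k.$$

**The cost of blocks.** Fix $\Pi$. Move each block to the location of the member that minimizes the total Hamming distance to the others, and let $W$ be the total distance moved. By averaging, $\mathrm{cost}(\Pi)\ge W/2$.

Each vertex receives a multiple of $k$ clusters. Let $T$ be the nonempty set of vertices that do not receive exactly $k$. Counting moved clusters, and testing against the 1-Lipschitz function $\mathrm{dist}(\cdot,T)$, gives respectively
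$$W\ge|T|(k-2)/2\qquad\text{and}\qquad W\ge\sum_v\mathrm{dist}(v,T).$$
If $|T|\ge2^d/\sqrt k$, the first bound gives $W\ge d2^d$. Otherwise, note that a Hamming ball of radius $d/500$ has at most $2^{d/40}\le\sqrt k/2$ vertices. Half of all vertices are then farther than $d/500$ from $T$, and the second bound gives $W\ge d2^d/1000$.

By (EC-3), every partition has $\langle C_\Pi,X\rangle\ge(d/6000)\langle C(P),X\rangle$. So does every mixture of partitions, and $d\ge16\log_2k$. $\square$

### EC2.6 Proof of Theorem 3.3

**Upper bound.** Let $L\succeq C(P)$ have weights $c$, and fix distinct points. By (EC-2), Theorem 3.4 applies to $[n]$ with demands $a$, lengths $D_{ij}$ and capacities $2kc$. It gives a forest whose tree sizes are multiples of $k$, with
$$\sum_ef_eD_e\lesssim k\ln k\sum_{i<j}c_{ij}D_{ij},\qquad f_e=\big|a|T_e|\big|_k.$$
Delete the edges with $f_e=0$.

Process vertices from the leaves up. Each vertex pools its own cluster with those passed up by its children. It keeps a uniformly random subset whose size is the largest possible multiple of $k$, and passes up the rest. Call the vertex a *stop* if its pool has at least $k$ clusters. A cluster continues through a stop with probability at most $1/2$.

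Along an upward path, the number of clusters passed up increases strictly between consecutive stops. On such a stretch the residues of $|T_e|$ are distinct, so each value of $f_e$ occurs at most twice and $\sum1/f_e\le2(1+\ln k)$.

For an edge $e$ on the path of a cluster, let $j_e$ be the number of stops through which the cluster continues after $e$. By Cauchy–Schwarz, its squared displacement is at most
$$\sum_e\frac{(2/3)^{j_e}}{f_e}\cdot\sum_e(3/2)^{j_e}f_eD_e\ \le\ 6(1+\ln k)\sum_e(3/2)^{j_e}f_eD_e.$$
Given that the cluster crosses $e$, the mean of $(3/2)^{j_e}$ is at most $\sum_j(3/4)^j=4$. Fewer than $k$ clusters cross each edge. Hence some $\Pi$ has $\mathrm{cost}(\Pi)\lesssim k^2\ln^2k\sum_{i<j}c_{ij}D_{ij}$, and Lemma EC2.1 gives the bound.

**Lower bound.** Let $n=k$, so that the only admissible IBR experiment has a single block. Put $t_j=\lceil jk/a\rceil$ and $\epsilon_j=qt_j-j\in[0,q)$ for $0\le j\le a$. Form groups of sizes $s_j=t_j-t_{j-1}\ge\max\{2,k/(2a)\}$ for $j\in[a]$. Draw independent $B_j\sim\mathrm{Bernoulli}(\epsilon_j)$, and treat $N_j=1+B_j-B_{j-1}$ uniformly chosen clusters in group $j$.

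The marginals are $q$, the total is $a$, and covariances across groups are nonpositive. With $\alpha=\epsilon_j$ and $\beta=1-\epsilon_{j-1}$, covariances within group $j$ are nonpositive if and only if $2\alpha\beta\le(\alpha+\beta)(\alpha+\beta-q)$. This is equivalent to $\alpha(q-\alpha)\le\beta(\beta-q)$, which holds because $\alpha<q$ and $\alpha+\beta=qs_j\ge2q$.

Let $y_i=j$ on group $j$. Our experiment has variance $\mathrm{Var}(\sum_jB_j)\le(a-1)q$. By (EC-3), the single block has variance at least $\frac q2\cdot\frac k{2a}\cdot\frac{a(a^2-1)}{12}$. The ratio is at least $(a+1)k/48$. $\square$

### EC2.7 Proof of Theorem 3.4

Let $d$ be the shortest-path metric of $\ell$, and let $\mathrm{vol}(c)=\sum_{\{u,v\}}c_{uv}d(u,v)$. It suffices to find an integer flow of $d$-cost $O(\ln k)\mathrm{vol}(c)$ whose net outflow is congruent to $\mu$ modulo $k$. Indeed, we can reroute it along shortest paths and push flow around cycles, without raising the cost, until its support is a forest. Each edge $e$ then carries at least $|\mu(T_e)|_k$.

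We use the following theorem of Goemans and Williamson (1995). Let $f$ be a $\{0,1\}$-valued function on subsets of $\mathcal V$, with $f(\mathcal V)=0$, $f(T)=f(T^c)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. If $x\ge0$ satisfies $x(\delta T)\ge f(T)$ for all $T$, then some forest of length at most $2\mathrm{vol}(x)$ crosses every $T$ with $f(T)=1$.

Taking $f(T)=\mathbb 1[\mu(T)\not\equiv0]$ gives cost at most $k\,\mathrm{vol}(c)$, which settles bounded $k$. So assume that
$$\theta:=k/(10^6\ln k)\ge1.$$

We will choose an integer vector $m\equiv\mu$, some inexpensive extra capacity and a short forest. These will make $m$ satisfy an ordinary cut condition on every set that the forest does not cross.

#### Step One: The contraction process

We maintain a partition of $\mathcal V$ into *nodes*, initially singletons, each with a *center* vertex. Distances between nodes are measured between centers, and capacities between nodes are sums of original capacities. Let $\Phi$ be the volume of this contracted graph. We also maintain $m\equiv\mu$ with $|m(u)|=|\mu(u)|_k$ for every node $u$. A node is *active* if $m(u)\ne0$.

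A set $X$ of nodes is *heavy* if, for some $y\in X$ and $r>0$, it lies within distance $r$ of $y$ and
$$\sum_{u\in X}\sum_vc_{uv}\min\{d(u,v),r\}\ge33\theta r,\tag{EC-4}$$
where $v$ ranges over all nodes. A set $S$ of nodes is *eligible* if either

- $c(\delta S)<1$ and $S$ contains an active node, or
- $c(\delta S)\le\theta$ and $S$ contains a heavy set.

A single node is never eligible.

While an eligible set exists, take an inclusion-minimal one, $S$, and contract it. Its center is the center of the node $s$ given by Lemma EC2.4 below. Change $m$ at that vertex by a multiple of $k$ to restore the invariant. The other values of $m$ on $S$ never change again.

When no eligible set remains, no node is active, since otherwise the set of all nodes would be eligible. If several nodes remain, contract them all. Lemma EC2.4 holds trivially for this last contraction, with one arbitrary hub and no added capacity. At the end, $m(\mathcal V)=0$.

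**Lemma EC2.4.** *For each contraction there are a set of* hubs *$U\subseteq S$, a node $s\in U$, and capacities $c',c''$ on pairs of nodes of $S$, such that every $T\subseteq S\setminus\{s\}$ satisfies:*

*(a) $c(T,S^c)\le(c+c')(T,S\setminus T)$;*

*(b) $(c+c')(\delta T)\ge\theta$ if $T$ contains a hub;*

*(c) $|m(T)|\le4(c+c'')(\delta T)$ if $T$ contains no hub.*

*Moreover, the decrease $\Delta$ in $\Phi$ satisfies $\mathrm{vol}(c')\le\Delta$ and $\mathrm{vol}(c'')\lesssim\Delta\ln k$.*

#### Step Two: Analysis of one contraction

Fix a minimal eligible set $S$. View each pair $u,v\in S$ as a segment of length $d(u,v)$ carrying density $c_{uv}$, and let $\sigma$ be the resulting measure. The distance from a node to a point of a segment is measured through the segment's ends. Let $B(y,r)$ be the set of nodes of $S$ within distance $r$ of $y$, and $\bar B(y,r)$ the corresponding set of points of segments. For measurable $J\subseteq[0,\infty)$,
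$$\int_Jc\big(B(y,t),S\setminus B(y,t)\big)\,dt\le\sigma\{z:d(y,z)\in J\}.\tag{EC-5}$$

Call $(y,r)$ *heavy* if $X=B(y,r)$ satisfies (EC-4), and *light* otherwise. Then
$$\sigma(\bar B(y,r))\le33\theta r\ \text{ if light},\qquad\sigma(\bar B(y,2r))\ge16\theta r\ \text{ if heavy}.\tag{EC-6}$$
The second bound holds because edges leaving $S$ contribute at most $\theta r$ to (EC-4), and the other edges are counted at most twice.

**Lemma EC2.5.** *Let $Y\subseteq W\subseteq S$. Suppose that each $y\in Y$ is active and has a radius $0<r_y\le R$ with $(y,r_y)$ light. Let $\Omega=\bigcup_{y\in Y}\bar B(y,r_y)$. Then $Y$ is covered by disjoint sets $Q_i\subseteq W\cap B(y_i,r_i)$, where $y_i\in Y$ and $r_i=r_{y_i}$, such that*
$$\sum_ir_i\,c(Q_i,W\setminus Q_i)\le20\ln k\,\big(\sigma(\Omega)+\theta R\big).$$

*Proof.* Start with $W_1=W$. While $Y\cap W_i\ne\emptyset$, choose $y_i$ in it with the largest radius. Let $g_i(t)$ be $r_i$ plus the measure of the part of $\bar B(y_i,t)$ on segments with both ends in $W_i$. Almost everywhere, $g_i'(t)$ is at least the capacity between $W_i\cap B(y_i,t)$ and the rest of $W_i$.

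By (EC-6), $g_i(r_i)/g_i(r_i/2)\le1+33\theta\le k$. So for some $t_i\in[r_i/2,r_i]$, the sets $Q_i=W_i\cap B(y_i,t_i)$ and $W_{i+1}=W_i\setminus Q_i$ satisfy $r_i\,c(Q_i,W_{i+1})\le2\ln k\cdot g_i(t_i)$. Different rounds count different segments, so $\sum_ig_i(t_i)\le\sigma(\Omega)+\sum_ir_i$.

The balls of radius $r_i/4$ around the $y_i$ are disjoint. If there are at least two, each $B(y_i,t)$ with $t\le r_i/4$ is a proper subset of $S$ with an active node. By minimality of $S$, its cut is at least one. Then (EC-5) gives
$$r_i/4\le\sigma(\bar B(y_i,r_i/4))+(R/4)\,c(B(y_i,r_i/4),S^c).$$
Summing yields $\sum_ir_i\le4\sigma(\Omega)+\theta R$, which also holds if there is only one ball. Since the radii are nonincreasing, $\sum_ir_i\,c(Q_i,W\setminus Q_i)\le2\sum_ir_i\,c(Q_i,W_{i+1})$. Combining these bounds proves the lemma. $\square$

The next lemma shows that in light regions the modular cut condition implies an ordinary one. We repeatedly use the implication
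$$|m(T)|\le k/2\ \Longrightarrow\ |m(T)|=|\mu(T)|_k\le c(\delta T).\tag{EC-7}$$

**Lemma EC2.6.** *Let $Q\subseteq S$. Suppose that $(y,r)$ is light for all active $y\in Q$ and all $0<r\le3\,\mathrm{diam}(Q)$. Then $|m(T)|\le2c(\delta T)$ for every $T\subseteq Q$.*

*Proof.* Let $T$ be an inclusion-minimal counterexample. It has at least two nodes and contains an active one. For $A\subseteq T$, write $b(A)=c(A,T^c)$ and $x(A)=c(A,T\setminus A)$. Lightness at small radii shows that each active $y\in T$ has $c(\delta\{y\})<33\theta\le k/16$.

First, $b(T)>k/8$. Otherwise, removing an active node and using minimality gives $|m(T)|\le k/16+2(k/8+k/16)<k/2$, and (EC-7) contradicts the choice of $T$.

Second, let $A\subsetneq T$ have either no active node or $b(A)\le k/8$. We claim that $b(A)\le3x(A)$. Suppose not. If $A$ has an active node, then $c(\delta A)\le k/6$, so minimality and (EC-7) give $|m(A)|\le b(A)+x(A)$. This bound is trivial if $A$ has no active node. Applying minimality to $T\setminus A$,
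$$|m(T)|\le b(A)+x(A)+2\big(c(\delta T)-b(A)+x(A)\big)<2c(\delta T),$$
a contradiction.

Now let $r$ be the least radius for which some active $y\in T$ has $b(T\cap B(y,r))>k/8$. Then $0<r\le\mathrm{diam}(Q)$. By (EC-5) and (EC-6), for some $t\in[r,2r]$ the set $W=T\cap B(y,t)$ has $x(W)\le66\theta$.

Apply Lemma EC2.5 to the active nodes of $W$, all with radius $r/2$, and let $Q_0$ be the uncovered part of $W$. Here $\sigma(\Omega)\le\sigma(\bar B(y,3r))\le99\theta r$. The claim applies to $Q_0$, which has no active node, and to every other $Q_i$ by the choice of $r$. Therefore
$$k/8<b(W)\le3\sum_{i\ge0}x(Q_i)\le3\,(66\theta+8000\,\theta\ln k),$$
which contradicts the definition of $\theta$. $\square$

*Proof of Lemma EC2.4.* Contraction removes the edges inside $S$, and it lengthens an edge leaving $u\in S$ by at most $d(s,u)$. Writing $|\sigma|$ for the total mass of $\sigma$, we obtain
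$$\Delta\ge|\sigma|-\int_0^\infty c\big(S\setminus B(s,t),S^c\big)\,dt.\tag{EC-8}$$

*Case One: $S$ contains no heavy set.* Then $c(\delta S)<1$. Let $s$ be an active node, $U=\{s\}$ and $c'=c''=0$. Minimality gives $c(\delta(S\setminus T))\ge c(\delta S)$, which is (a). Property (b) is vacuous, and (c) follows from Lemma EC2.6. Property (a), (EC-5) and (EC-8) give $\Delta\ge0$.

*Case Two: $S$ contains a heavy set.* Let $r_0$ be one fifth of the least distance between nodes. For $y\in S$, let $r(y)$ be the least $r\ge r_0$ with $(y,r)$ heavy, or $\infty$ if there is none. Heaviness does not depend on $r$ for $r\le r_0$. So if $r(y)>r_0$, then $(y,r)$ is light for all $r<r(y)$.

Scan the nodes with finite $r(y)$ in nondecreasing order of $r(y)$. Make $y$ a hub if $d(y,h)>2r(y)+2r(h)$ for all earlier hubs $h$. Every node with $r(y)=r_0$ becomes a hub, and every node satisfies $d(y,U)\le4r(y)$. Let $s$ be any hub, and let
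$$\Omega^*=\bigcup_{y:\,r(y)<\infty}\bar B(y,2r(y)).$$

We first bound $\Delta$. Let $J$ be the union of the intervals $[d(s,y)-2r(y),\,d(s,y)+2r(y)]$ over nodes with finite $r(y)$. Some disjoint subfamily has at least half the length of $J$. The corresponding balls are disjoint, so (EC-6) gives $\theta|J|\le\sigma(\Omega^*)/2$.

For $t\in J$, the integrand in (EC-8) is at most $\theta$. For $t\notin J$ we have $t>r(s)$, so $B(s,t)$ contains a heavy set. By minimality of $S$, the integrand is then at most $c(B(s,t),S\setminus B(s,t))$. By (EC-5), these values of $t$ contribute at most $|\sigma|-\sigma(\Omega^*)$. Hence
$$\Delta\ge\sigma(\Omega^*)/2.$$

We next define $c'$. For a hub $h$, let $X_h=B(h,r(h))$. Every proper subset of $S$ that contains $X_h$ has cut greater than $\theta$. By the max-flow min-cut theorem, $c$ supports a flow of value $c(\delta S)$ from $X_s$ to $S^c$. For each hub $h\ne s$, it also supports a flow of value $\theta$ from $X_h$ to $\{s\}\cup S^c$.

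Join each hub to the nodes where its flow starts, with capacities equal to the amounts starting there. Each flow can now start at its hub, which gives (a) and (b). By (EC-6),
$$\mathrm{vol}(c')\le\theta\sum_{h\in U}r(h)\le\sigma(\Omega^*)/16\le\Delta.$$

Finally, we define $c''$. Apply Lemma EC2.5 to $W=S\setminus U$, taking as $Y$ its active nodes with finite $r(y)$, and $r_y=d(y,U)/30<r(y)$. Let $Q_0$ be the uncovered part of $W$. For $i\ge1$, join each $u\in Q_i$ to the hub nearest $y_i$, with capacity $c(u,W\setminus Q_i)$. This edge has length at most $31r_i$. With $R=\max_yr_y$, we have $\Omega\subseteq\Omega^*$ and $\theta R\le\sigma(\Omega^*)$. So $\mathrm{vol}(c'')\lesssim\Delta\ln k$.

An active $y\in Q_i$ with $i\ge1$ has $r(y)\ge d(y,U)/4\ge29r_i/4>3\,\mathrm{diam}(Q_i)$. An active $y\in Q_0$ has $r(y)=\infty$. So Lemma EC2.6 applies to every piece, and for $T\subseteq W$,
$$|m(T)|\le2\sum_{i\ge0}c\big(\delta(T\cap Q_i)\big)\le2c(\delta T)+4c''(\delta T).$$
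This proves (c). $\square$

#### Step Three: Combining the contractions

View the contracted sets as subsets of $\mathcal V$. Together with the singletons they form a rooted laminar family $\mathcal S$. Place all hubs and added edges at the corresponding centers, and put
$$\hat c=c+\sum c',\qquad\bar c=\hat c+\sum c''.$$
The decreases $\Delta$ sum to $\mathrm{vol}(c)$, so $\mathrm{vol}(\hat c)\le2\mathrm{vol}(c)$ and $\mathrm{vol}(\bar c)\lesssim\ln k\cdot\mathrm{vol}(c)$. An added edge can leave a member of $\mathcal S$ only at that member's center.

For $T\subseteq\mathcal V$ and $S\in\mathcal S$, let $T_S$ be the part of $S$ that the cut $(T,T^c)$ separates from the center of $S$. To *flatten* $S$ is to move $T_S$ to the other side of the cut. Flattening increases neither $\hat c(\delta T)$ nor $\bar c(\delta T)$. This follows by induction: flatten the children of $S$ first, and then use (a).

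Let $i(S)=\bar c(T_S,S\setminus T_S)$. Applying the flattening property to the set $S\setminus T_S$, and noting that only original edges join $T_S$ to $S^c$, gives
$$\bar c(T_S,S^c)\le\min\{i(S),\theta\}.\tag{EC-9}$$

Call $T$ *admissible* if it separates no two hubs of the same contraction. Flattening preserves admissibility.

**Lemma EC2.7.** *Every admissible $T$ satisfies $|m(T)|\le32\,\bar c(\delta T)$.*

*Proof.* For a contracted set $S$, let $A$ be the union of its children whose centers lie in $T_S$. Then $\mathbf 1_{T_S}=\mathbf 1_A+\sum_v\pm\mathbf 1_{T_v}$, where $v$ ranges over the children. The set $A$ contains no hub of $S$, so (c) gives
$$|m(T_S)|\le4\bar c(\delta A)+\sum_v|m(T_v)|.\tag{EC-10}$$

We first show by induction on $S$ that
$$i(S)\le k/20\ \Longrightarrow\ |m(T_S)|\le2i(S).\tag{EC-11}$$
This is trivial for singletons. In general, flattening and (EC-9) give $\bar c(\delta A)\le\bar c(\delta T_S)\le2i(S)$. Since $\sum_vi(v)\le i(S)$, (EC-10) gives $|m(T_S)|\le10i(S)\le k/2$. Then (EC-7) improves this to $2i(S)$.

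We next show by induction on $S$ that
$$i(S)>\theta\ \Longrightarrow\ |m(T_S)|\le32i(S)-16\theta.\tag{EC-12}$$
Let $S^*\subseteq S$ be a minimal member of $\mathcal S$ with $i(S^*)\ge i(S)-\theta$. It is not a singleton. After $S^*$ is flattened, the cut inside $S$ is at most $2\theta$, by (EC-9). Applying (EC-11) to the flattened set gives $|m(T_S)|\le4\theta+|m(T_{S^*})|$.

Suppose that $p$ children $v$ of $S^*$ have $i(v)>\theta$, and let $u$ be $i(S)$ minus the sum of their values $i(v)$. If $p=0$, then $u=i(S)>\theta$. If $p=1$, then $u>\theta$ by the minimality of $S^*$. By (EC-9), the set $A$ associated with $S^*$ satisfies
$$\bar c(\delta A)\le\theta+i(S^*)-\sum_vi(v)+\sum_v\min\{i(v),\theta\}\le(p+1)\theta+u.$$
Apply (EC-10) to $S^*$, using (EC-12) for these $p$ children and (EC-11) for the others:
$$\begin{aligned}|m(T_S)|&\le4\theta+4\big((p+1)\theta+u\big)+2u+32\big(i(S)-u\big)-16p\theta\\&=32i(S)+8\theta-26u-12p\theta.\end{aligned}$$
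Either $u>\theta$ or $p\ge2$, so (EC-12) follows. Taking $S=\mathcal V$ in (EC-11) or (EC-12), and using $m(\mathcal V)=0$, proves the lemma. $\square$

It remains to construct the flow. Suppose that $T$ separates a hub of $S$ from the center of $S$. Flattening the children of $S$ and combining (a) with (b) gives $\hat c(\delta T)\ge\theta/2$. Apply the theorem of Goemans and Williamson with $f$ the indicator of inadmissible sets and $x=2\hat c/\theta$. It gives a forest $H$ of length at most $8\mathrm{vol}(c)/\theta$ that crosses every inadmissible set.

Give the edges of $H$ length zero, and take an integer minimum-cost flow with net outflow $m$. By duality, its cost is $\sum_v\pi_vm_v$ for some $\pi$ that is 1-Lipschitz for $d$ and constant on each tree of $H$. The level sets of $\pi$ are admissible, so Lemma EC2.7 gives
$$\sum_v\pi_vm_v=\int m(\{\pi>t\})\,dt\le32\int\bar c(\delta\{\pi>t\})\,dt\le32\,\mathrm{vol}(\bar c).$$
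Reduce the flow on each edge of $H$ modulo $k$ to absolute value at most $k/2$, and restore the lengths. The net outflow remains congruent to $\mu$, and the cost is at most
$$32\,\mathrm{vol}(\bar c)+\frac{4k}{\theta}\,\mathrm{vol}(c)\ \lesssim\ \ln k\cdot\mathrm{vol}(c).\qquad\square$$
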